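# Asymptotically exact preconditioners for distributed elliptic control on quasi-uniform meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of a uniformly elliptic diffusion equation with bounded measurable coefficients on a Lipschitz polytope in dimension $d=2$ or $3$, with Dirichlet or mixed boundary conditions. It is discretized by $\mathbf P_1$ or $\mathbf Q_1$ elements on an arbitrary quasi-uniform, shape-regular mesh with $n$ free nodes. Known preconditioners of linear cost confine the eigenvalues to intervals of fixed length. For any $0<\gamma<1/d$ and large $n$, we construct a positive definite preconditioner which places every eigenvalue within $\exp(-(\log n)^\gamma)$ of $\pm1$, uniformly in the regularization parameter. Its setup and application take $O(n)$ operations in exact arithmetic. We also show that, on a machine with $\Theta(\log n)$-bit words, the ideal block diagonal preconditioner can be applied to any fixed inverse polynomial accuracy in $O(n\log\log n)$ word operations, provided that the regularization parameter and its reciprocal are polynomially bounded in $n$. Both results are asymptotic.

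**Key words.** PDE-constrained optimization, saddle-point problems, preconditioning, nested dissection, fast matrix multiplication

**AMS subject classifications.** 49M25, 65F08, 65F10, 65N55, 65Y20

## 1. Introduction

Given a domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, a target $\hat u$, and a parameter $\beta>0$, we study the control problem

$$\min_{u,f}\ \tfrac12\|u-\hat u\|_{L_2(\Omega)}^2+\beta\|f\|_{L_2(\Omega)}^2, \tag{1.1}$$

$$\text{subject to}\quad-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega, \tag{1.2}$$

with Dirichlet data on $\partial\Omega_1$ and Neumann data on the rest of the boundary. Discretization gives a saddle-point matrix $\mathcal A$ of order $3n$.

Rees, Dollar, and Wathen [20] analyzed two preconditioners for $\mathcal A$, with $a=I$, on quasi-uniform meshes. Their main result [20, Corollaries 3.3 and 4.4] confines the preconditioned eigenvalues to intervals independent of the mesh size, though not of $\beta$. Fixed intervals give a fixed number of digits per iteration. With iterations of linear cost, the resulting bound for a tolerance $\varepsilon$ is $O(n\log(1/\varepsilon))$ operations.

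We show that the intervals can be made to shrink to points while the cost remains linear. The mesh must be quasi-uniform and shape regular, but it may be unstructured, and $a$ need only be bounded, measurable, and uniformly elliptic. Under the assumptions of section 2, and for large $n$, we prove two results.

* In exact arithmetic, for any $0<\gamma<1/d$ and all $\beta>0$, a positive definite preconditioner with $O(n)$ setup and application cost puts all eigenvalues within $\exp(-(\log n)^\gamma)$ of $\pm1$ (Theorem 3.6). The minimal residual method (MINRES) then costs $O(n+n\log(1/\varepsilon)/(\log n)^\gamma)$ operations. It meets any fixed tolerance in two iterations once the mesh is fine enough.
* On a machine with $\Theta(\log n)$-bit words, for fixed $\alpha$ and $n^{-\alpha}\le\beta\le n^\alpha$, the ideal block diagonal preconditioner, which [20] sets aside as too expensive, can be applied to accuracy $n^{-\alpha}$ in $O(n\log\log n)$ word operations. The same holds for $\mathcal A^{-1}$ (Theorem 4.3). This bound includes setup and rounding errors, and replaces the usual $O(n\log n)$.

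The dependence on $\beta$ was removed by Schöberl and Zulehner [21], Zulehner [24], Pearson and Wathen [19], and Axelsson, Farouq, and Neytcheva [2]. With exact inner solves, [24] gives eigenvalues of modulus in $[1/\sqrt2,1]$, [19] gives $[1/2,1]$ for the Schur complement, and [2] gives $[1/2,1]$ for a reduced system. Recent work such as [11] obtains mesh-independent bounds for wider classes of problems. None of these intervals shrinks under refinement.

Closest to our aim is the exact complex factorization of the Schur complement by Choi, Farhat, Murray, and Saunders [6], which we use. Applying its factors to accuracy $\varepsilon$ by an optimal iteration again costs $O(n\log(1/\varepsilon))$. Marching methods [4] solve certain problems on rectangular grids exactly in linear time, and compressed direct solvers such as [9] have constants which grow with the accuracy. We know of no published bound of either of our two forms on general meshes.

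In section 2 we reduce the system to three scalar problems. Sections 3 and 4 treat the two preconditioners, and section 5 discusses the limitations of the results.

## 2. Formulation and structure

We make the following assumptions throughout.

* $\Omega$ is a connected Lipschitz polygon or polyhedron with $\overline\Omega\subset(0,1)^d$. The set $\partial\Omega_1$ is a nonempty finite union of closed segments ($d=2$) or triangles ($d=3$).
* The matrix $a(x)$ is symmetric and measurable, with eigenvalues in a fixed interval $[a_0,a_1]\subset(0,\infty)$.
* The mesh is conforming, quasi-uniform, and shape regular, and it resolves $\partial\Omega_1$. State and control use the same $\mathbf P_1$ or $\mathbf Q_1$ basis.

The input consists of the mesh, the element matrices, and $\beta$. A *node* is a vertex not on $\partial\Omega_1$. Constants, including those in $\lesssim$ and $\simeq$ and the threshold in "$n$ large," depend only on $\Omega$, $\partial\Omega_1$, $a_0$, $a_1$, the mesh regularity, and the fixed exponents in each statement. They never depend on $n$ or $\beta$.

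Let $h=2^{-J}$ be the smallest power of two bounding the element diameters, so that $n\simeq h^{-d}$. The element mass and stiffness matrices satisfy

$$v^TM_ev\simeq h^d\sum_iv_i^2,\qquad v^TK_ev\simeq h^{d-2}\sum_{i<j}(v_i-v_j)^2. \tag{2.1}$$

As in [20], the optimality conditions for $(f,u,\lambda)$ have the matrix

$$\mathcal A=\begin{bmatrix}2\beta M&0&-M\\0&M&K\\-M&K&0\end{bmatrix}.$$

Put $\sigma=\sqrt{2\beta}$, $D=M+\sigma K$, and $N=M-\sigma K$. Choose $\theta$ with $\theta^2=1+\mathrm i$, and define a real change of variables $(f,u,\lambda)=T(w,x,y)$ by

$$u+\mathrm i\lambda/\sigma=\theta(x-\mathrm iy),\qquad \sigma f-\lambda/\sigma=w. \tag{2.2}$$

With $z=u+\mathrm i\lambda/\sigma$, the quadratic form of $\mathcal A$ is $w^TMw+\operatorname{Re}z^T(M-\mathrm i\sigma K)z$. Since $(1+\mathrm i)(M-\mathrm i\sigma K)=D+\mathrm iN$,

$$T^T\mathcal AT=\begin{bmatrix}M&0&0\\0&D&N\\0&N&-D\end{bmatrix}. \tag{2.3}$$

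We shall need the inverses of $M$, $D$, and $D+\mathrm iN$. To treat them together, replace $\sigma$ in $D$ and $N$ by an arbitrary $s\ge0$, and let

$$A=D+\mathrm i\tau N,\qquad\tau\in\{0,1\}.$$

Our estimates for $A$ will be uniform in $s$. As $-D\le N\le D$,

$$A^T=A,\qquad\operatorname{Re}v^*Av=\|v\|_D^2,\qquad|w^*Av|\le\sqrt2\,\|w\|_D\|v\|_D. \tag{2.4}$$

Both constructions start from a preconditioner for $D$ of Bramble–Pasciak–Xu type [5] on auxiliary Cartesian grids [23]. Let $t_j=2^{-j}$, and let $\psi_{j,z}$ be the multilinear hat function at $z\in t_j\mathbb Z^d$. Let $\mathcal Z_j$ consist of those $z$ for which the closed support of $\psi_{j,z}$ misses $\partial\Omega_1$, and put $\mathcal J=\{0\le j\le J:t_j^2\le s\}$. Define $\Psi$ to have the following columns:

* the $n$ unit vectors, multiplied by $(h^d+sh^{d-2})^{-1/2}$;
* the vectors of nodal values of $s^{-1/2}t_j^{1-d/2}\psi_{j,z}$, for $j\in\mathcal J$ and $z\in\mathcal Z_j\cap[0,1]^d$.

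The next result is of a standard kind. We prove the version that we need.

**Lemma 2.1.** *The matrix $V=\Psi\Psi^T$ satisfies $V\simeq D^{-1}$.*

*Proof.* If $\mathcal J$ is empty, then $s<h^2$ and $D\simeq h^dI\simeq V^{-1}$. Suppose that $s\ge h^2$. The spaces $\mathcal W_j=\operatorname{span}\{\psi_{j,z}:z\in\mathcal Z_j\}$ are nested. Identify vectors with finite element functions, and write $I_h$ for nodal interpolation, $\|\cdot\|$ for the $L_2$ norm, and $|\cdot|_m$ for the $H^m$ seminorm. Since $v^TV^{-1}v=\min\{\|x\|_2^2:\Psi x=v\}$,

$$v^TV^{-1}v\simeq\inf\ s\Big(h^{-2}\|v_*\|^2+\sum_{j\in\mathcal J}t_j^{-2}\|w_j\|^2\Big). \tag{2.5}$$

The infimum is over the splittings $v=v_*+I_hw$ with $w=\sum_jw_j$ and $w_j\in\mathcal W_j$. We compare it with $v^TDv\simeq\|v\|^2+s|v|_1^2$.

For $i\le j$, integrate by parts on the cells of grid $i$, where $w_i$ is harmonic. Inverse trace inequalities give $|(\nabla w_i,\nabla w_j)|\lesssim t_i^{-3/2}t_j^{-1/2}\|w_i\|\|w_j\|$. Together with $\sum_{j\in\mathcal J}t_j^2\le4s/3$, this yields

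$$\|w\|^2+s|w|_1^2\lesssim s\sum_jt_j^{-2}\|w_j\|^2. \tag{2.6}$$

Inverse inequalities on the $O(1)$ cells of grid $J$ near each element give

$$\|I_hw\|\lesssim\|w\|,\qquad|I_hw|_1+h^{-1}\|w-I_hw\|_{L_2(\Omega)}\lesssim|w|_1. \tag{2.7}$$

As $|v_*|_1\lesssim h^{-1}\|v_*\|$, we obtain $D\lesssim V^{-1}$.

For the converse, extend $v$ to a compactly supported $\bar v\in H^1(\mathbb R^d)$ with $\|\bar v\|\lesssim\|v\|$ and $|\bar v|_1\lesssim|v|_1$, using Stein's extension and Friedrichs' inequality. Let $\widetilde\Pi_j\phi=\sum_z\phi_{j,z}\psi_{j,z}$, where $\phi_{j,z}$ is the mean of $\phi$ over the support of $\psi_{j,z}$. Let $\Pi_j\phi$ be the same sum restricted to $\mathcal Z_j$.

The operator $\widetilde\Pi_j$ is local, is bounded in $L_2$, and reproduces linear functions. Hence $\|\phi-\widetilde\Pi_j\phi\|\lesssim\min(\|\phi\|,t_j^2|\phi|_2)$. Splitting the Fourier transform $\mathcal F\bar v$ at $|\xi|=t_j^{-1}$ gives

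$$\sum_{j\ge0}t_j^{-2}\|\bar v-\widetilde\Pi_j\bar v\|^2\lesssim\int\sum_{j\ge0}\min(t_j^{-2},t_j^2|\xi|^4)\,|\mathcal F\bar v|^2\,d\xi\lesssim|\bar v|_1^2.$$

With $\varrho=\operatorname{dist}(\cdot,\partial\Omega_1)$, the omitted hats are supported in $\{\varrho\le2\sqrt d\,t_j\}$. Therefore

$$\sum_{j\ge0}t_j^{-2}\|(\widetilde\Pi_j-\Pi_j)\bar v\|^2\lesssim\int_{\varrho\le2\sqrt d}\varrho^{-2}\bar v^2\lesssim|\bar v|_1^2.$$

The last step is Hardy's inequality, which follows as in [12]. The ball of radius $2\varrho(x)$ about $x$ contains a flat piece of $\partial\Omega_1$ of measure $\gtrsim\varrho(x)^{d-1}$, on which $\bar v$ vanishes. By the $L_1$ trace and Poincaré inequalities, the mean of $\bar v$ over this ball has modulus $\lesssim\varrho(x)\mathcal M|\nabla\bar v|(x)$, where $\mathcal M$ is the maximal operator. For almost every $x$, the difference between $\bar v(x)$ and this mean obeys the same bound. Finally, $\mathcal M$ is bounded in $L_2$.

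Let $j_0=\min\mathcal J$. Take $w_{j_0}=\Pi_{j_0}\bar v$ and $w_j=(\Pi_j-\Pi_{j-1})\bar v$ for $j>j_0$. The terms of (2.5) with $j>j_0$ sum to $O(s|v|_1^2)$. The term with $j=j_0$ is $O(v^TDv)$, since either $s<4t_{j_0}^2$, or $j_0=0$ and Friedrichs' inequality applies. Lastly, $v_*=(v-\Pi_J\bar v)+(w-I_hw)$, so the estimates above and (2.6)–(2.7) give $sh^{-2}\|v_*\|^2\lesssim v^TDv$. ∎

## 3. Linear cost preconditioning for MINRES

In this section arithmetic is exact. We write $\operatorname{cost}(X)$ for the number of additions and multiplications by precomputed constants used to form $Xv$. No other operations are applied to $v$. The setup may also use divisions, square roots, comparisons, indexing with $O(\log n)$-bit integers, and rounding of numbers of modulus $O(n)$ to integers.

Since $\mathcal A$ is indefinite, any positive definite preconditioner leaves at least two distinct eigenvalues. Exactly two are left if one removes the signs from a block $LDL^T$ factorization, as observed by Gill, Murray, Ponceleón, and Saunders [8]. In (2.3) the last pivot is $-G$, where

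$$G=D+ND^{-1}N,\qquad D\le G\le2D,\qquad G^{-1}=\operatorname{Re}\,(D+\mathrm iN)^{-1}. \tag{3.1}$$

The last two relations follow by diagonalizing $D^{-1/2}ND^{-1/2}$. Given real symmetric approximations $B_M,B_D,B_G$ to $M^{-1},D^{-1},G^{-1}$, we define

$$\mathcal P^{-1}=T\widetilde U\mathcal B\widetilde U^TT^T,\qquad\mathcal B=\operatorname{diag}(B_M,B_D,B_G),\qquad\widetilde U=\begin{bmatrix}I&0&0\\0&I&-B_DN\\0&0&I\end{bmatrix}. \tag{3.2}$$

**Proposition 3.1.** *Suppose that $(1-\delta)X^{-1}\le B_X\le(1+\delta)X^{-1}$ for $X=M,D,G$, where $\delta\le1/2$. Then $\mathcal P$ is positive definite, and the eigenvalues of $\mathcal P^{-1}\mathcal A$ are real, with moduli in $[(1-\delta)^3,(1+\delta)^3]$. Moreover,*

$$\|(f,u,\lambda)\|_{\mathcal P}^2\simeq\sigma^2\|f\|_M^2+\|u\|_D^2+\sigma^{-2}\|\lambda\|_D^2. \tag{3.3}$$

*Proof.* Definiteness is clear from (3.2). Let $U$ be $\widetilde U$ with $D^{-1}$ in place of $B_D$, and let $\Delta=\operatorname{diag}(M,D,G)$. Then $U^TT^T\mathcal ATU=\operatorname{diag}(M,D,-G)$. Hence $\mathcal P^{-1}\mathcal A$ is similar to $W^T\operatorname{diag}(I,I,-I)W$, where

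$$W=(\Delta^{1/2}U^{-1}\widetilde U\Delta^{-1/2})(\Delta^{1/2}\mathcal B^{1/2}).$$

The first factor differs from the identity by the single block $D^{1/2}(D^{-1}-B_D)NG^{-1/2}$, whose norm is at most $\delta$. The second has singular values in $[\sqrt{1-\delta},\sqrt{1+\delta}]$. Thus the singular values of $W$ lie in $[(1-\delta)^{3/2},(1+\delta)^{3/2}]$, which proves the eigenvalue bound.

The left side of (3.3) equals $\|W^{-1}\Delta^{1/2}U^{-1}(w,x,y)\|_2^2$. It is therefore equivalent to

$$\|w\|_M^2+\|x+D^{-1}Ny\|_D^2+\|y\|_G^2\simeq\|w\|_M^2+\|x\|_D^2+\|y\|_D^2.$$

Now use (2.2) and $M\le D$. ∎

It remains to find $B=B^T$ of linear cost such that $B-A^{-1}$ tends to zero in the norm

$$\|X\|_*=\|D^{1/2}XD^{1/2}\|_2.$$

We round the element matrices, so that small patches of the mesh fall into few types, each occurring many times on average. This is the counting idea of [1]; factorizations are shared between similar patches in [13]. In nested dissection [7], all patches of one type can then be processed by one matrix–matrix product. Fast matrix multiplication makes the cost decrease geometrically from level to level, which leaves time for many iterations on the remaining nodes.

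**Theorem 3.2** (Lotti and Romani [15]). *For every $\eta>0$ there are integers $m_0\ge2$ and $\kappa\ge1$ and a bilinear algorithm which multiplies an $m_0\times m_0$ matrix by an $m_0\times m_0^\kappa$ matrix with at most $m_0^{\kappa+1+\eta}$ multiplications.*

By recursion and padding, an $m\times m$ matrix can be multiplied by an $m\times m^\kappa$ matrix in $O(m^{\kappa+1+\eta})$ operations. When the first factor is fixed, the second undergoes only additions and multiplications by constants. A fixed matrix of size at most $m\times m$ can therefore be applied to $\nu$ vectors with setup and cost

$$O\big(m^{1+\eta}(\nu+m^\kappa)\big). \tag{3.4}$$

We fix $0<\eta<1/(d-1)$ and put $\mu=1-(d-1)\eta$.

For an integer $p$, round the entries of $h^{-d}M_e$ and the off-diagonal entries of $h^{2-d}K_e$ symmetrically to multiples of $2^{-p}$. Choose the diagonal of the latter matrix so that its rows sum to zero. By (2.1), the assembled matrices satisfy

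$$\pm(\widetilde M-M)\le C2^{-p}M,\qquad\pm(\widetilde K-K)\le C2^{-p}K.$$

We always take $p$ so large that $C2^{-p}\le1/2$. The corresponding matrices $\widetilde A$ and $\widetilde D$ then satisfy (2.4), and $\widetilde D\simeq D$. From $\widetilde A^{-1}-A^{-1}=\widetilde A^{-1}(A-\widetilde A)A^{-1}$ we get

$$\|\widetilde A^{-1}-A^{-1}\|_*\lesssim2^{-p}. \tag{3.5}$$

A *box of level $\ell$* is a half-open dyadic cube of side $2^\ell h$ in $[0,1)^d$. There are $O(n2^{-d\ell})$ of them. Each element is assigned to the box containing its first vertex. Let $\Sigma_\ell$ be the set of nodes within distance $h$ of a hyperplane bounding a box of level $\ell$. These sets decrease with $\ell$, and $\Sigma_0$ contains every node. Write $R_\ell$ for restriction to $\Sigma_\ell$, and put $X_{(\ell)}=R_\ell XR_\ell^T$.

Let $S_\ell$ be the Schur complement of $\widetilde A$ on $\Sigma_\ell$. It exists because a positive definite Hermitian part is inherited by principal submatrices and Schur complements. Partition $S_{\ell-1}$ into blocks $S^{ij}$, with $\Sigma_{\ell-1}\setminus\Sigma_\ell$ first. Then

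$$S_{\ell-1}^{-1}=X_\ell+E_\ell S_\ell^{-1}E_\ell^T,\quad X_\ell=\begin{bmatrix}(S^{11})^{-1}&0\\0&0\end{bmatrix},\quad E_\ell=\begin{bmatrix}-(S^{11})^{-1}S^{12}\\I\end{bmatrix}. \tag{3.6}$$

**Lemma 3.3.** *There is a constant $C_*$ with the following property. If*

$$C_*\,p\,2^{dL}\le\tfrac12\log_2n, \tag{3.7}$$

*then, after $O(n)$ setup operations, each of $S_\ell$ $(0\le\ell\le L)$ and $X_\ell,E_\ell,E_\ell^T$ $(1\le\ell\le L)$ has cost $O(n2^{-\mu\ell})$.*

*Proof.* For a box $Q$ of level $\ell$, let $\Gamma_Q$ consist of the nodes of $\Sigma_\ell$ which are vertices of elements assigned to $Q$. For $\ell\ge1$, let $F_Q$ be the union of the sets $\Gamma_{Q'}$ over the $2^d$ children $Q'$ of $Q$. Then $\Gamma_Q=F_Q\cap\Sigma_\ell$. These sets lie within distance $h$ of $Q$ and of a union of $O(1)$ hyperplanes, so they have at most $m_\ell=C2^{(d-1)\ell}$ members. We order them by the global numbering.

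At level $0$, let $S_Q$ be the sum of the contributions to $\widetilde A$ of the elements assigned to $Q$. At level $\ell\ge1$, form the frontal matrix $\sum_{Q'}S_{Q'}$ on $F_Q$, and let $S_Q$ be its Schur complement on $\Gamma_Q$.

A node outside $\Sigma_\ell$ has all its elements in one box of level $\ell$, so it belongs to at most one $F_Q$. By induction on $\ell$, it follows that $S^{11}$ is block diagonal, that its blocks are the pivot blocks of the frontal matrices, and that $S_\ell=\sum_QS_Q$. Each operator in the lemma is therefore applied by multiplying one vector per box by a matrix of size at most $m_\ell\times m_\ell$, together with $O(m_\ell)$ additions per box.

We now define the *type* of a box. At level $0$ it is the pair of integer matrices $2^ph^{-d}\sum\widetilde M_e$ and $2^ph^{2-d}\sum\widetilde K_e$ on $\Gamma_Q$. At level $\ell\ge1$ it consists of the types of the children and, for each position in $F_Q$, the $2^d+1$ bits recording membership of the sets $\Gamma_{Q'}$ and $\Gamma_Q$. Boxes of equal type have identical local matrices. The number $\nu_\ell$ of types satisfies

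$$\log_2\nu_0\le Cp,\qquad\log_2\nu_\ell\le2^d\log_2\nu_{\ell-1}+C2^{(d-1)\ell}.$$

Dividing by $2^{d\ell}$ and summing gives $\log_2\nu_\ell\le C_*p2^{d\ell}$ for some $C_*\ge1$. Under (3.7) we thus have $\nu_\ell\le\sqrt n$ and $m_\ell\lesssim\log n$. Applying (3.4) to each type bounds the cost at level $\ell$ by

$$Cm_\ell^{1+\eta}\big(n2^{-d\ell}+\sqrt n\,m_\ell^\kappa\big)\lesssim n2^{-\mu\ell}.$$

For the setup, the lists $F_Q$ are formed by merging, and the types are numbered by radix sorting their descriptions. This takes $O(n2^{-d\ell}m_\ell+\sqrt n)=O(n2^{-\ell})$ operations at level $\ell$. The local matrices are computed once per type, in $O(\sqrt n\,m_\ell^3)$ operations. These bounds, and the setup in (3.4), sum to $O(n)$. ∎

Suppose that (3.7) holds. Given $B'=B'^T$ and $k\ge1$, we perform $k$ steps of an iteration on $\Sigma_L$, preconditioned by $B'_{(L)}$:

$$Y_L=\sum_{i=0}^{k-1}(I-B'_{(L)}S_L)^iB'_{(L)},\qquad Y_{\ell-1}=X_\ell+E_\ell Y_\ell E_\ell^T,\qquad B=Y_0. \tag{3.8}$$

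Then $B=B^T$, and $B_{(\ell)}=Y_\ell$ by the form of $X_\ell$ and $E_\ell$. The restriction of a multilevel preconditioner to interfaces, used in part (c) below, goes back to Tong, Chan, and Kuo [22].

**Proposition 3.4.** *The matrix $B$ in (3.8) has the following properties.*

(a) *For $0\le\ell\le L$,*
$$\operatorname{cost}(B_{(\ell)})\lesssim n2^{-\mu\ell}+k\big(\operatorname{cost}(B'_{(L)})+n2^{-\mu L}\big).$$

(b) $\|B-A^{-1}\|_*\le C2^{-p}+\big(C2^{-p}+C\|B'-A^{-1}\|_*\big)^k$.

(c) *There are constants $\vartheta>0$ and $0<\rho<1$ such that the choice $B'=\vartheta V$ gives $\|B-A^{-1}\|_*\lesssim2^{-p}+\rho^k$. For this choice, $\operatorname{cost}(B'_{(L)})\lesssim n2^{-L}$ after $O(n)$ setup operations.*

*Proof.* Part (a) follows from Lemma 3.3 by summing a geometric series.

Write $S=S_L$, $R=R_L$, and $E=E_1\cdots E_L$. By (3.6) and (3.8),

$$RE=I,\qquad\widetilde AE=R^TS,\qquad\widetilde A^{-1}-B=E(I-B'_{(L)}S)^kS^{-1}E^T. \tag{3.9}$$

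For any $v$, the vector $\widetilde AERv$ is supported on $\Sigma_L$, where $ERv$ and $v$ agree. Hence

$$\|ERv\|_{\widetilde D}^2=\operatorname{Re}v^*\widetilde AERv\le\sqrt2\,\|v\|_{\widetilde D}\|ERv\|_{\widetilde D},$$

so $\|ER\|_{\widetilde D}\le\sqrt2$. From (3.9) we have $I-B'_{(L)}S=R(I-B'\widetilde A)E$ and $S^{-1}E^T=R\widetilde A^{-1}$. Consequently

$$\widetilde A^{-1}-B=\big(ER(I-B'\widetilde A)\big)^kER\,\widetilde A^{-1}.$$

Since $\|I-B'\widetilde A\|_{\widetilde D}\lesssim\|B'-\widetilde A^{-1}\|_*$, part (b) follows from (3.5).

For (c), the bound on $ER$ and Lemma 2.1 give

$$\|Ey\|_{\widetilde D}^2\simeq\min_{Rv=y}\|v\|_{\widetilde D}^2\simeq\min_{Rv=y}v^*V^{-1}v=y^*(V_{(L)})^{-1}y.$$

Thus $\Theta=\widetilde D^{1/2}E(V_{(L)})^{1/2}$ has singular values $\simeq1$. By (3.9), $S=E^*\widetilde AE$. The matrix $\widehat S=(V_{(L)})^{1/2}S(V_{(L)})^{1/2}$ therefore has Hermitian part $\Theta^*\Theta\ge cI$ and norm at most $C$, with $C>c$. For $\vartheta=c/C^2$,

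$$\|I-\vartheta\widehat S\|_2^2\le1-2\vartheta c+\vartheta^2C^2=:\rho^2<1. \tag{3.10}$$

The error bound now follows from (3.5) and

$$\widetilde D^{1/2}(\widetilde A^{-1}-B)\widetilde D^{1/2}=\Theta(I-\vartheta\widehat S)^k\widehat S^{-1}\Theta^T.$$

Only hats which are nonzero somewhere on $\Sigma_L$ contribute to $V_{(L)}$. On grid $j$ their centers lie within $2t_j$ of $O((2^Lh)^{-1})$ hyperplanes, so there are $O((2^Lh)^{-1}t_j^{1-d})$ of them. The total over $j\le J$ is $O(n2^{-L})$, and so is $|\Sigma_L|$. Each hat is a combination of $3^d$ hats of the next grid, and each node meets at most $2^d$ hats of grid $J$. The usual restriction and prolongation sweeps, confined to the contributing hats, therefore have cost $O(n2^{-L})$. One sweep over the full grids finds these hats. ∎

We apply this proposition a fixed number of times, with increasing $p$ and decreasing $L$.

**Proposition 3.5.** *Let $0<\gamma<1/d$, and let $n$ be large. In $O(n)$ operations one can set up $B=B^T$ with $\operatorname{cost}(B)=O(n)$ and $\|B-A^{-1}\|_*\le\exp(-(\log n)^\gamma)$.*

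*Proof.* Choose $\eta$ so small, and an integer $r$ so large, that $\mu r/(d(r+1))>\gamma$. Put

$$k=\big\lceil(\log n)^{\mu/(d(r+1))}\big\rceil,\qquad p_j=k^j\quad(1\le j\le r).$$

Let $L_j$ be the largest integer for which $(p_j,L_j)$ satisfies (3.7). Since $p_r=o(\log n)$, we have $L_1\ge\dots\ge L_r\ge0$. By maximality,

$$2^{-\mu L_j}\lesssim(k^j/\log n)^{\mu/d}\lesssim k^{j-r-1}. \tag{3.11}$$

Define $B^{[1]}$ by (3.8) with parameters $(p_1,L_1)$, with $B'=\vartheta V$, and with $\lceil k/\log_2(1/\rho)\rceil$ steps. For $j\ge2$, define $B^{[j]}$ with parameters $(p_j,L_j)$, with $B'=B^{[j-1]}$, and with $2k$ steps. We claim that

$$\|B^{[j]}-A^{-1}\|_*\lesssim2^{-p_j},\qquad\operatorname{cost}\big(B^{[j]}_{(\ell)}\big)\lesssim n(2^{-\mu\ell}+k^{j-r})\quad(0\le\ell\le L_j).$$

The constants may grow with $j$, since $r$ is fixed.

For $j=1$ the claim follows from Proposition 3.4(a), (c) and (3.11). Suppose that it holds for $j-1$. By part (b), the error at stage $j$ is at most $C2^{-p_j}+(C2^{-p_{j-1}})^{2k}$. For large $n$ we have $C2^{-p_{j-1}}\le2^{-p_{j-1}/2}$, so the second term is at most $2^{-p_j}$. Also, $L_j\le L_{j-1}$ and (3.11) give

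$$\operatorname{cost}\big(B^{[j-1]}_{(L_j)}\big)+n2^{-\mu L_j}\lesssim nk^{j-r-1}.$$

Part (a) completes the induction.

Take $B=B^{[r]}$. Its cost is $O(n)$, and its error is $O(2^{-k^r})$, which is at most $\exp(-(\log n)^\gamma)$ for large $n$. Each of the $r$ stages is set up in $O(n)$ operations. ∎

**Theorem 3.6.** *Under the assumptions of section 2, let $0<\gamma<1/d$. There are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and all $\beta>0$, a symmetric positive definite preconditioner $\mathcal P$ can be set up in at most $Cn$ operations, $\operatorname{cost}(\mathcal P^{-1})\le Cn$, and the eigenvalues of $\mathcal P^{-1}\mathcal A$ lie in*

$$[-1-\delta_n,-1+\delta_n]\cup[1-\delta_n,1+\delta_n],\qquad\delta_n=\exp(-(\log n)^\gamma).$$

*Proof.* Choose $\gamma'\in(\gamma,1/d)$ and put $\delta'=\exp(-(\log n)^{\gamma'})$. Apply Proposition 3.5 with exponent $\gamma'$ to $(s,\tau)=(0,0)$, $(\sigma,0)$, and $(\sigma,1)$. Let $B_M,B_D,B_G$ be the real parts of the resulting matrices. Taking real parts does not increase $\|\cdot\|_*$, so (3.1) gives

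$$\pm(B_G-G^{-1})\le\delta'D^{-1}\le2\delta'G^{-1}.$$

Proposition 3.1 therefore applies with $\delta=2\delta'=o(\delta_n)$. The cost bound follows from (3.2). ∎

**Corollary 3.7.** *In the setting of Theorem 3.6, the MINRES residuals satisfy*

$$\|r_{2k}\|_{\mathcal P^{-1}}\le(3\delta_n)^k\|r_0\|_{\mathcal P^{-1}}.$$

*For any right-hand side and $0<\varepsilon<1$, the error in the norm (3.3) is reduced by the factor $\varepsilon$ in $O\big(n+n\log(1/\varepsilon)/(\log n)^\gamma\big)$ operations, including setup.*

*Proof.* MINRES minimizes the $\mathcal P^{-1}$ norm of the residual, and the polynomial $(1-\xi^2)^k$ has modulus at most $(3\delta_n)^k$ on the spectrum. This residual norm agrees with the $\mathcal P$ norm of the error up to a factor in $[1-\delta_n,1+\delta_n]$. ∎

## 4. Ideal block diagonal preconditioning in finite precision

The preconditioner (3.2) is not block diagonal. The block diagonal preconditioners of [19, 20] approximate

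$$\mathcal P_{\rm MGW}=\operatorname{diag}(2\beta M,M,\mathcal S),\qquad\mathcal S=\tfrac1{2\beta}M+KM^{-1}K.$$

By Murphy, Golub, and Wathen [17], $\mathcal P_{\rm MGW}^{-1}\mathcal A$ has only the eigenvalues $1$ and $(1\pm\sqrt5)/2$. In our notation the factorization of [6] reads

$$\mathcal S^{-1}=2\sigma^2A^{-1}M\bar A^{-1},\qquad(s,\tau)=(\sigma,1), \tag{4.1}$$

as one checks by expanding $\bar AM^{-1}A$.

We now work on a random access machine with words of $\Theta(\log n)$ bits, on which integer arithmetic, shifts, comparisons, and memory accesses have unit cost. We assume that the vertex coordinates are $O(\log n)$-bit binary numbers. The element matrices, $\beta$, and the right-hand side need only be available with absolute error $n^{-C}$, for a sufficiently large constant $C$.

The idea is to do almost all of the iteration with very short numbers, many of which fit into one word. We combine iterative refinement with recursively doubled precision, due to Kiełbasiński [14], with Griebel's semidefinite form of multilevel methods [10]. Low precision multigrid is also studied in [16, 18]. To avoid cancellation we carry derivatives through the grids separately, as Bachmayr and Kazeev do in [3].

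Put $\widehat A=\Psi^TA\Psi$. This matrix has order $O(n)$, vanishes on $\ker\Psi$, and maps into $\mathcal R=(\ker\Psi)^\perp$. By Lemma 2.1 and (2.4), its norm is $O(1)$ and its Hermitian part is at least $cI$ on $\mathcal R$. As in (3.10), there are constants $\vartheta>0$ and $\rho<1$ with

$$\|I-\vartheta\widehat A\|_2\le1,\qquad\|(I-\vartheta\widehat A)|_{\mathcal R}\|_2\le\rho. \tag{4.2}$$

A vector has *format $p$* if the real and imaginary parts of its entries are floating point numbers with $c_1p$ bits for each of the mantissa and the exponent. Here $c_1\ge4$ is a sufficiently large constant.

**Lemma 4.1.** *Let $n$ be large and $\log_2\log_2n\le p\lesssim\log n$. After $O(n)$ word operations of setup, vectors of format $p$ can be stored so that each of the following takes $O(np/\log n)$ word operations: addition, subtraction, multiplication by $\vartheta$, conversion to or from format $2p$, and multiplication by $\widehat A$. In the absence of overflow and underflow, the Euclidean error is at most $2^{-2p}$ times the sum of the norms of the input vectors.*

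*Proof.* Call a matrix *local on grid $j$* if its rows and columns are attached to cells of that grid, $O(1)$ to each cell, and its entries are $O(1)$ and vanish between cells more than $O(t_j)$ apart. Such a matrix has norm $O(1)$. We first express $\widehat A$ through local matrices.

Partition $x=(x_*,(x_j)_{j\in\mathcal J})$ according to the columns of $\Psi$, and let

$$w^{(j)}=\sum_{i\in\mathcal J,\ i\le j}\ \sum_zs^{-1/2}t_i^{1-d/2}x_{i,z}\psi_{i,z}.$$

Let $y_j$ list the values of $t_j^{d/2}w^{(j)}$ at the points of grid $j$ in $[0,1]^d$, and the difference quotients of $\sqrt s\,t_j^{d/2}w^{(j)}$ along its edges. Then, starting from zero below the coarsest grid,

$$y_j=P_jy_{j-1}+H_jx_j. \tag{4.3}$$

The nonzero entries of $H_j$ are $t_j/\sqrt s\le1$ and $\pm1$. To define $P_j$, regard any vector $t_{j-1}^{-d/2}y_{j-1}$ as describing $d+1$ functions. The values describe a piecewise multilinear function. The difference quotients in each direction describe a function which, on each cell, is constant in that direction and multilinear in the others. The matrix $P_j$ re-expands these functions on grid $j$. Both $P_j$ and $H_j$ are local. The Euclidean norm of the vector is equivalent to the $L_2$ norm of the functions, so $\|P_j\cdots P_{i+1}\|_2\lesssim1$ for all $i<j$.

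Let $v=\Psi x$, and let $v_1,v_2,\dots$ be its values at the vertices of an element. The numbers

$$h^{d/2}v_i,\qquad\sqrt s\,h^{d/2-1}(v_i-v_1) \tag{4.4}$$

are combinations, with bounded coefficients, of $O(1)$ nearby entries of $x_*$ and $y_J$. For the differences, this follows by integrating $\nabla w^{(J)}$ along an axis-parallel path of length $O(h)$. Since $K_e$ annihilates constants, (2.1) shows that the element's contribution to $A$ is a bilinear form in the quantities (4.4) with bounded coefficients. Hence

$$\widehat A=\mathcal G^T\mathcal C\mathcal G,\qquad\mathcal Gx=(x_*,y_J),$$

where $\mathcal C$ is local on grid $J$ and can be computed to $O(\log n)$ bits in $O(n)$ word operations. If $\mathcal J$ is empty, $y_J$ is absent. We apply $\mathcal G$ by (4.3), and $\mathcal G^T$ by the transposed recursion.

Round the entries of the local matrices to multiples of $2^{-c_1p}$. Each local product then commits an error of $O(2^{-c_1p})$ times the norm of its input. There are $O(\log n)$ such products, and the bound on $P_j\cdots P_{i+1}$ shows that the maps between stages have norm $(\log n)^{O(1)}$. The total error is at most $2^{-c_1p}(\log n)^{O(1)}\|x\|_2$. This is below $2^{-2p}\|x\|_2$ when $c_1$ is large, since $2^p\ge\log_2n$. The other operations act entrywise and satisfy the same bound.

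It remains to count operations. Let $c_2>0$ be a small constant. If $p>c_2\log_2n$, ordinary arithmetic with $O(1)$ words per number suffices. Otherwise, let $m$ be the largest power of two with $m^dp\le c_2\log_2n$. Give each cell the same number of slots, padding with zeros, and group the cells of each grid into cubes of $m^d$ cells. Store the vector entries of a group as one bit string, and do the same for its matrix rows.

The result of a local product on one group is determined by its rows and by the vector entries of $O(1)$ groups. These occupy $O(m^dp)$ bits, which is at most $\frac12\log_2n$ if $c_2$ is small. All possible results can therefore be tabulated in $\sqrt n(\log n)^{O(1)}$ operations, after which each group takes $O(1)$ operations. The entrywise operations are treated in the same way. So is conversion, because doubling $p$ changes $m$ by a factor of at most two. Over all grids there are $O(\log n+n/m^d)=O(np/\log n)$ groups. Packing the matrix rows takes $O(n)$ operations. ∎

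Put $p_0=\lceil\log_2\log_2n\rceil$ and $p_i=2^ip_0$. We define a procedure $\mathrm{Solve}_i(b)$, which first rounds $b$ to format $p_i$ and then works in that format.

* For $i=0$, it starts from $x=0$ and performs $k$ steps of $x\leftarrow x+\vartheta(b-\widehat Ax)$, where $k=O(p_0)$ satisfies $\rho^k\le2^{-p_0-2}$.
* For $i\ge1$, it computes $x'=\mathrm{Solve}_{i-1}(b)$, then $b'=b-\widehat Ax'$, and returns $x'+\mathrm{Solve}_{i-1}(b')$.

Rounding moves vectors out of $\mathcal R$, so we must allow for inconsistent right-hand sides. Write $b^\perp$ for the orthogonal projection of $b$ onto $\ker\Psi$.

**Proposition 4.2.** *Let $n$ be large and $p_i\lesssim\log n$, and suppose that no overflow or underflow occurs. Then $x=\mathrm{Solve}_i(b)$ satisfies*

$$\|b-\widehat Ax\|_2\le2^{-p_i-1}\|b\|_2+2\|b^\perp\|_2,$$

*and it is computed in $O(n\log\log n)$ word operations, including setup.*

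*Proof.* Put $\epsilon_i=2^{-p_i-1}$ and $\Lambda_i=\prod_{l<i}(1+\epsilon_l)\le2$. We prove by induction that

$$\|b-\widehat Ax\|_2\le\epsilon_i\|b\|_2+\Lambda_i\|b^\perp\|_2,\qquad\|x\|_2\le C_06^ip_0\|b\|_2. \tag{4.5}$$

For $i=0$, (4.2) shows that the exact iterates have norm $O(p_0)\|b\|_2$, and that the final residual has norm at most $\rho^k\|b\|_2+\|b^\perp\|_2$. Again by (4.2), rounding changes the result by $O(p_0^22^{-2p_0})\|b\|_2$. This proves (4.5) for large $n$.

Let $i\ge1$. By (4.5) for the first call and Lemma 4.1, $\|b'\|_2\le4\|b\|_2$. The bound on $\|x\|_2$ follows. Since $6^ip_0\le p_i^3$, each rounding error made outside the two recursive calls is $O(\zeta)$, where $\zeta=p_i^32^{-2p_i}\|b\|_2$. As $\widehat Ax'\in\mathcal R$, we have $\|b'^\perp\|_2\le\|b^\perp\|_2+C\zeta$. Using (4.5) for both calls,

$$\begin{aligned}\|b-\widehat Ax\|_2&\le\epsilon_{i-1}\|b'\|_2+\Lambda_{i-1}\|b'^\perp\|_2+C\zeta\\&\le\epsilon_{i-1}^2\|b\|_2+(1+\epsilon_{i-1})\Lambda_{i-1}\|b^\perp\|_2+C'\zeta.\end{aligned}$$

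The constant $C'$ does not depend on $i$. Since $\epsilon_{i-1}^2=\epsilon_i/2$ and $C'\zeta\le\epsilon_i\|b\|_2/2$ for large $n$, (4.5) follows.

By Lemma 4.1, the operation counts $\omega_i$ satisfy

$$\omega_0\lesssim np_0^2/\log n,\qquad\omega_i\le2\omega_{i-1}+Cnp_i/\log n.$$

Hence $\omega_i\lesssim np_i(p_0+i)/\log n\lesssim n\log\log n$. The setup takes $O(n)$ operations for each of the $O(\log\log n)$ formats. ∎

**Theorem 4.3.** *Make the assumptions of section 2 and those on the machine and input stated in this section. Fix $\alpha>0$, let $n$ be large, and let $n^{-\alpha}\le\beta\le n^\alpha$. For any unit vector $r$, the vectors $\mathcal P_{\rm MGW}^{-1}r$ and $\mathcal A^{-1}r$ can be computed with relative Euclidean error at most $n^{-\alpha}$ in $O(n\log\log n)$ word operations, including setup.*

*Proof.* By (4.1), applying $\mathcal P_{\rm MGW}^{-1}$ requires two solves with $M$ and, using conjugation, two with $A=D+\mathrm iN$. By (2.3), applying $\mathcal A^{-1}$ requires one of each, because

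$$(D+\mathrm iN)(x-\mathrm iy)=(Dx+Ny)+\mathrm i(Nx-Dy).$$

The remaining steps are sparse products and scalings. All these matrices and their inverses have norm $n^{O(1)}$. It therefore suffices to solve $Av=g$, for $(s,\tau)=(0,0)$ or $(\sigma,1)$ and $\|g\|_2\le n^{O(1)}$, with absolute error $n^{-C}$ for any prescribed constant $C$.

Compute $b=\Psi^Tg\in\mathcal R$ to $O(\log n)$ binary places, and let $x=\mathrm{Solve}_i(b)$ with $p_i\simeq\log n$. If the constants in these precisions are large enough, Proposition 4.2 makes $\|\Psi^Tg-\widehat Ax\|_2$ smaller than any prescribed power of $1/n$. By (2.4) and Lemma 2.1,

$$\|\Psi x-A^{-1}g\|_D\le\|g-A\Psi x\|_{D^{-1}}\simeq\|\Psi^Tg-\widehat Ax\|_2.$$

We return $\Psi x$. The products with $\Psi$ and $\Psi^T$ take $O(n)$ word operations by the usual sweeps.

Finally, we exclude overflow and underflow. The computation is a sequence of $O(\log^2n)$ local products and entrywise operations. Their constants are bounded and are integer multiples of $2^{-O(\log n)}$. Every nonzero number which occurs thus has modulus between $2^{-O(\log^3n)}$ and $2^{O(\log^2n)}$. Its exponent fits into $c_1p_0$ bits, since $c_1\ge4$. ∎

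*Remark 4.4.* The saving is also present in the number of bit operations. Without tables, $\mathrm{Solve}_i$ performs $O(n2^{i-l})$ arithmetic operations on $O(p_l)$-bit numbers for each $1\le l\le i$, and $O(n\log n)$ operations on $O(p_0)$-bit numbers. With fast integer multiplication, this arithmetic amounts to $n\log n\,(\log\log n)^{O(1)}$ Boolean operations, for an output of $\Theta(n\log n)$ bits.

## 5. Conclusion

For problem (1.1)–(1.2) on quasi-uniform, shape-regular meshes in two and three dimensions, a preconditioner of linear cost can do more than keep the eigenvalues bounded. It can drive them to $\pm1$, uniformly in $\beta$, with no structure in the mesh and no smoothness in the coefficient. Neither the number of clusters nor the order of the cost can be reduced for a positive definite preconditioner. In finite precision, for $\beta$ in a polynomial range, the ideal block diagonal preconditioner can be applied to inverse polynomial accuracy at the cost of $O(\log\log n)$ matrix–vector products.

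These are complexity results, and we report no numerical experiments. Theorem 3.6 assumes exact arithmetic and relies on asymptotically fast matrix multiplication, and its threshold $n_0$ is far beyond practical mesh sizes. We do not know whether its rate $\delta_n$ is the best possible, or whether the factor $\log\log n$ in Theorem 4.3 can be removed. Graded meshes, boundary control, and bound constraints are not covered.
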